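# A uniformly distributed complexity exponent for a trust-region method in strongly convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number $N(\epsilon)$ of iterations that the trust-region method of Villacorta, Oliveira and Soubeyran takes to reach an $\epsilon$-Pareto critical point from a typical starting point. We consider the version with linear models, Cauchy steps, a radius that is halved, kept or doubled, and ratio thresholds satisfying $1-\eta_1\ge3(1-\eta_2)$. For an explicit pair of strongly convex quadratics in the plane, and a starting point drawn from any density on a certain set of positive measure, $\log N(\epsilon)/\log\epsilon^{-1}$ converges in distribution to the uniform law on $[0,2]$. On the same pair, the worst case over starting points is $\Theta(\epsilon^{-2})$. For $m$ objectives in $n$ variables, $2\le m\le n$, we also find an open set of strongly convex problems on each of which $N(\epsilon)=\Theta(\epsilon^{-1})$ for an open set of starting points. Hence the $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\log\epsilon^{-1})$ bounds stated for this method in the convex and strongly convex cases fail under the sufficient decrease condition used to state them.

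**Keywords:** trust-region methods, multiobjective optimization, worst-case complexity, average-case complexity, tent map

**AMS Subject Classification (2020):** 90C25, 90C29, 90C60, 37E05, 60G70

## 1 Introduction

A descent method for several objectives must choose a direction and then decide whether to accept a step. The usual direction decreases every objective to first order [1]. For acceptance, one may require every objective to decrease, or one may test a single merit function. Several trust-region methods test the largest objective [2, 3, 4], and so allow the others to increase.

We consider the problem
$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)), \tag{1}$$
with merit function and criticality measure
$$\phi(x)=\max_i f_i(x),\qquad \omega(x)=-\min_{\|d\|\le1}\max_i\nabla f_i(x)^\top d .$$
For a run $(x_k)$ of the trust-region method TRMP of [2], we write $N(\epsilon)=\min\{k:\omega(x_k)\le\epsilon\}$.

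Without convexity, TRMP satisfies $N(\epsilon)=\mathcal O(\epsilon^{-2})$ [5]. Lower bounds of this order are known for nonconvex problems, with one objective [6] and with several [7]. For multiobjective gradient descent, which decreases every objective, convexity improves the rate and strong convexity makes it linear [8]. Garmanjani [9] states the corresponding bounds $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\log\epsilon^{-1})$ for TRMP. The argument there identifies $\omega$ with the norm of a subgradient of $\phi$. However, $\omega$ vanishes on the whole Pareto set, most of which does not minimize $\phi$ (see Remark 2.1).

This leads to our question. When TRMP approaches a Pareto point that does not minimize $\phi$, how fast does it get there from a typical start? We answer it for linear models and Cauchy steps (Algorithm 2.1), near Pareto points with a single largest objective.

- Under a curvature condition on the largest objective, $N(\epsilon)=\mathcal O(\log\epsilon^{-1})$ for runs converging to a nondegenerate point (Proposition 3.1).
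- On an open set of strongly convex problems, for all $2\le m\le n$, there is an open set of starting points with $N(\epsilon)=\Theta(\epsilon^{-1})$ (Theorem 3.1).
- On a fixed pair of strongly convex quadratics, the worst case is $\Theta(\epsilon^{-2})$ (Theorem 4.1). On a set of starting points of positive measure, the exponent of $N(\epsilon)$ is asymptotically uniform on $[0,2]$ (Theorem 4.2).

The last statement is the main result. For the usual thresholds $\eta_1=1/4$ and $\eta_2=3/4$, it applies to
$$f_1(s,y)=1+\tfrac12(s^2+y^2),\qquad f_2(s,y)=\tfrac12(s-1)^2+y^2 .$$
The mechanism is as follows. The distance to the Pareto set, divided by the radius, approximately follows the tent map as the radius is repeatedly halved. Whenever this quotient comes closer to $1/2$ than ever before, the iterates oscillate across the Pareto set for roughly $\Delta^{-2}$ iterations at the current radius $\Delta$. The last such record determines the cost, and the time of the last record is asymptotically uniform. We know of no earlier limit law of this kind for a trust-region method.

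The closest earlier work is by Arora, Li and Panigrahi [10]. They show that normalized gradient descent with a fixed step length settles into an oscillation of period two and drifts along a manifold of minimizers. That picture underlies our analysis at a fixed radius. Here the drift ends through the ratio test, and we must follow infinitely many radii. Yuan [11] showed that trust-region methods for nonsmooth problems may converge only linearly; in our examples $\phi$ is smooth near the iterates. Ergodic methods for convergence rates are developed in [12], and dynamical systems for the radius appear in [13]. The extreme value law that we need is of a well-known type [14], and our removal of bad starting points is in the spirit of parameter exclusion [15].

Section 2 presents the algorithm. Section 3 treats general problems, and Section 4 treats the pair of quadratics. Section 5 concludes.

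**Notation.** Norms are Euclidean, $|B|$ is the Lebesgue measure of a set $B$, and $\{u\}$ is the fractional part of $u$. The letter $C$ denotes positive constants that may change from line to line. The tent map is $\Lambda(u)=2\min\{u,1-u\}$ on $[0,1]$.

## 2 The algorithm and preliminary results

The following is assumed throughout.

**Assumption 2.1** *Each $f_i$ is convex with an $L$-Lipschitz gradient, and $\phi$ is bounded below.*

Let $v(x)$ be the element of least norm of $\operatorname{conv}\{\nabla f_i(x)\}$. Then $\omega(x)=\|v(x)\|$, and $d(x)=-v(x)/\omega(x)$ is the steepest descent direction [1]. It satisfies $\nabla f_i(x)^\top d(x)\le-\omega(x)$, with equality if $\nabla f_i(x)$ has positive weight in $v(x)$. We use the model of [2] with zero Hessian approximation,
$$m_k(d)=\max_i\{f_i(x_k)+\nabla f_i(x_k)^\top d\}.$$
It decreases strictly along $d(x_k)$, so the Cauchy step reaches the boundary of the trust region.

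**Algorithm 2.1 (TRMP with linear models and Cauchy steps)**

**Step 0: Initialization.** Take $x_0$, $\Delta_0>0$ and $0<\eta_1<\eta_2<1$ with $1-\eta_1\ge3(1-\eta_2)$. Set $k=0$.

**Step 1: Step calculation.** Stop if $\omega(x_k)=0$. Otherwise set $d_k=\Delta_kd(x_k)$.

**Step 2: Acceptance.** Let
$$\rho_k=\frac{\phi(x_k)-\phi(x_k+d_k)}{m_k(0)-m_k(d_k)}.$$
If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+d_k$. Otherwise $x_{k+1}=x_k$.

**Step 3: Radius update.** Halve the radius if $\rho_k<\eta_1$, keep it if $\eta_1\le\rho_k<\eta_2$, and double it if $\rho_k\ge\eta_2$ (a *very successful* iteration). Increase $k$ and return to Step 1.

We regard $\Delta_0,\eta_1,\eta_2$ as fixed. Since
$$m_k(0)-m_k(d_k)\ge\Delta_k\omega(x_k), \tag{2}$$
the sufficient decrease condition of [2] and [9, Assumption 2.4] holds. The next lemma is the usual argument behind the bound of [5].

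**Lemma 2.1** *For all $k$,*
$$\Delta_k\ge\min\Big\{\Delta_0,\ \frac{1-\eta_1}{L}\min_{i<k}\omega(x_i)\Big\}. \tag{3}$$
*If $S$ of the first $N(\epsilon)$ iterations are successful, then $N(\epsilon)\le2S+\mathcal O(\log\epsilon^{-1})$. Moreover $N(\epsilon)=\mathcal O(\epsilon^{-2})$, uniformly for $x_0$ in bounded sets.*

**Proof.** We have $\phi(x_k+d_k)\le m_k(d_k)+L\Delta_k^2/2$, so (2) gives $1-\rho_k\le L\Delta_k/(2\omega(x_k))$. Thus the radius is halved only if $\Delta_k>2(1-\eta_1)\omega(x_k)/L$, which proves (3). The second claim follows by comparing the numbers of halvings and doublings. By (2) and (3), each successful iteration before $N(\epsilon)$ lowers $\phi$ by at least $\epsilon^2/C$. ∎

Put $h_\ell=2^{-\ell}\Delta_0$. As long as no iteration is very successful, a run is divided into *stages*. Stage $\ell$ consists of the iterations with radius $h_\ell$, namely some number $j_\ell\ge0$ of successful ones followed by an unsuccessful one.

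**Remark 2.1** Lemma 3.1 of [9] asserts that $\omega(x)=\|g\|$ for some $g\in\partial\phi(x)$. But $v(x)$ combines all the gradients, whereas $\partial\phi(x)$ involves only those of the largest objectives. For the pair in the introduction, at $x=(1/2,0)$, we have $\omega(x)=0$ and $\partial\phi(x)=\{(1/2,0)\}$. We use no result of [9].

**Remark 2.2** The slow convergence found below is caused by testing $\phi$. Suppose that the $f_i$ are $\mu$-strongly convex and that $\rho_k$ is replaced by the least of the $m$ individual ratios, as in the strict test of [4]. The merit function $G(x)=\sup_y\min_i(f_i(x)-f_i(y))$ of [16] satisfies $\omega^2/(2L)\le G\le\omega^2/(2\mu)$, and each successful step lowers it by at least $\eta_1\Delta_k\omega(x_k)$. Since $G$ never increases, (3), which remains valid, gives $\Delta_k\ge\omega(x_k)/C$. Hence $N(\epsilon)=\mathcal O(\log\epsilon^{-1})$.

## 3 Complexity of TRMP near a nondegenerate Pareto point

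**Assumption 3.1** *We have $2\le m\le n$, the $f_i$ are of class $C^3$, and $x_*$ has the following properties.*

*(i) The gradients $\nabla f_i(x_*)$ are affinely independent, and $\sum_i\lambda_i\nabla f_i(x_*)=0$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$.*

*(ii) $f_1(x_*)>f_i(x_*)$ for $i\ge2$.*

*(iii) $A=\sum_i\lambda_i\nabla^2f_i(x_*)$ is positive definite. If $P$ is the orthogonal projector onto $V=\{\nabla f_1(x_*),\dots,\nabla f_m(x_*)\}^\perp$, then the largest eigenvalue $\alpha$ of $PAP$ is simple, with unit eigenvector $e$.*

There are unique $\beta_i$ such that $Ae=\alpha e+\sum_i\beta_i\nabla f_i(x_*)$ and $\sum_i\beta_i=0$. The behavior of the method is governed by
$$c=\frac{e^\top\nabla^2f_1(x_*)e}{2(1-\eta_1)\alpha},\qquad D=\sum_i\beta_i\,e^\top\nabla^2f_i(x_*)e .$$

Near $x_*$ we have $\phi=f_1$, and all the weights in $v(x)$ are positive. Thus $v(x)=P(x)\sum_i\lambda_i\nabla f_i(x)$, where $P(x)$ projects onto the orthogonal complement of the vectors $\nabla f_i(x)-\nabla f_1(x)$. In particular, $v$ is of class $C^2$, its derivative at $x_*$ is $PA$, and
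$$\nabla f_i(x)^\top d(x)=-\omega(x)\quad\text{for all } i. \tag{4}$$
So (2) is an equality. By the convexity of $\phi$, the ratio at such an $x$ is a nonincreasing function of the radius.

**Proposition 3.1** *Let Assumption 3.1 hold, and suppose that $\xi^\top\nabla^2f_1(x_*)\xi>(1-\eta_1)\xi^\top A\xi$ for all nonzero $\xi\in V$. (For $n=m$ this means $c>1/2$.) Then every run converging to $x_*$ has $N(\epsilon)=\mathcal O(\log\epsilon^{-1})$.*

**Proof.** Let $E(x)=v(x)^\top(PAP)^\dagger v(x)$, where $\dagger$ denotes the pseudoinverse. As $x\to x_*$ we have $d(x)=Pd(x)+o(1)$, so $E$ is comparable to $\omega^2$. Consider a successful iteration with $k$ large, and write $d=d(x_k)$ and $\omega=\omega(x_k)$. The ratio test gives $\Delta_k(d^\top\nabla^2f_1(x_*)d+o(1))\le2(1-\eta_1)\omega$. Hence $\Delta_kd^\top Ad\le(2-\gamma)\omega$ for a fixed $\gamma>0$. Since $v(x_{k+1})=v(x_k)+\Delta_k(PAd+o(1))$,
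$$E(x_{k+1})=E(x_k)-2\Delta_k\omega+\Delta_k^2d^\top Ad+o(\Delta_k\omega)\le E(x_k)-\tfrac\gamma2\Delta_k\omega .$$
Thus $E$ is eventually nonincreasing, and (3) yields $\Delta_k\ge\omega(x_k)/C$. Every late successful iteration therefore contracts $E$ by a fixed factor, and Lemma 2.1 applies. ∎

We turn to $c<1/2$. In the rest of this section, $o(1)$ refers to the limit $\|x-x_*\|+\Delta\to0$. If $v(x)/(\alpha\Delta)=te+o(1)$ with $t\neq0$ fixed, Taylor's formula shows that the iteration at $x$ with radius $\Delta$ satisfies
$$\rho=1-(1-\eta_1)\frac c{|t|}+o(1),\qquad \frac{v(x+\Delta d(x))}{\alpha\Delta}=(t-\operatorname{sign}t)e+o(1). \tag{5}$$
It is thus unsuccessful if $|t|<c$, successful if $|t|>c$, and not very successful if $|t|<3c$.

We also use the map $\Gamma=(f_2-f_1,\dots,f_m-f_1,Pv)$, with values in $\mathbb R^{m-1}\times V$. It is a local diffeomorphism at $x_*$, since a vector $\xi$ in the kernel of its derivative satisfies $\xi\in V$ and $PA\xi=0$. Near $x_*$, $Pv(x)=0$ implies $v(x)=0$.

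The next lemma shows that the radius stalls when $c<|t|<1-c$.

**Lemma 3.1** *Let Assumption 3.1 hold with $1/4<c<1/2$ and $D\ne0$, and let $K\subset(c,1-c)$ be compact. There are $\delta,C>0$ with the following property. Suppose that the algorithm is at $x$ with radius $\Delta$, that $\|x-x_*\|+\Delta$ is small enough, and that $\|v(x)/(\alpha\Delta)-te\|\le\delta$ for some $t$ with $|t|\in K$. Then it performs between $1/(C\Delta)$ and $C/\Delta$ successful iterations, none very successful, followed by an unsuccessful one. These iterates lie within $C\Delta$ of $x$ and satisfy $\alpha\Delta/6\le\omega\le\alpha\Delta$. At the last one, $v/(\alpha\Delta)=\pm ce+o(1)$.*

**Proof.** Using $\Gamma$, choose a zero $\bar x$ of $v$ at which the differences $f_i-f_1$ take the same values as at $x$. Then $\|x-\bar x\|=\mathcal O(\Delta)$. Bars denote the quantities defined above, taken at $\bar x$; they differ by $o(1)$ from those at $x_*$. Put $Q=\bar P-\bar e\bar e^\top$ and
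$$t(y)=\frac1\Delta\Big[\bar e^\top(y-\bar x)+\frac1{\bar\alpha}\sum_i\bar\beta_i\big(f_i(y)-f_i(\bar x)\big)\Big],\qquad w(y)=\frac{Qv(y)}{\bar\alpha\Delta}.$$
If $\|y-\bar x\|=\mathcal O(\Delta)$, then $v(y)=\bar P\bar A(y-\bar x)+\mathcal O(\Delta^2)$, and so
$$v(y)/(\bar\alpha\Delta)=t(y)\bar e+w(y)+\mathcal O(\Delta). \tag{6}$$

Let $y_0=x,y_1,\dots$ be the iterates, with ratios $\rho_i$, and write $t_i=t(y_i)$ and $w_i=w(y_i)$. Let $j$ be the first index $i$ that violates one of the conditions
$$i\le\frac{4\alpha}{|D|\Delta},\qquad \tfrac15\le|t_i|\le\tfrac45,\qquad\|w_i\|\le\delta^{1/2},\qquad\eta_1\le\rho_i<\eta_2 . \tag{7}$$
By (4), each step changes the first $m-1$ components of $\Gamma$ by $\mathcal O(\Delta^2)$. By (6), the last component has norm at most $\alpha\Delta$ at $y_i$ for $i<j$. Induction therefore gives $\|y_i-\bar x\|=\mathcal O(\Delta)$ for $i\le j$. The constants here and below do not depend on $\delta$.

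Let $i<j$ and $u_i=\omega(y_i)/(\bar\alpha\Delta)=|t_i|+\mathcal O(\|w_i\|^2+\Delta)$. By (6), the component of $d(y_i)$ orthogonal to $\bar e$ is $\mathcal O(\|w_i\|+\Delta)$. By (4), $\sum_l\bar\beta_l\nabla f_l(y_i)^\top d(y_i)=0$. Taylor's formula now gives
$$t_{i+1}=t_i-\operatorname{sign}t_i+\frac{\bar D}{2\bar\alpha}\Delta+\mathcal O(\|w_i\|^2+\Delta^2), \tag{8}$$
$$w_{i+1}=\Big(I-\frac{Q\bar AQ}{\bar\alpha u_i}\Big)w_i+\mathcal O(\Delta). \tag{9}$$
Also, whenever $1/5\le|t_i|\le4/5$ and $i\le j$,
$$\rho_i=1-(1-\eta_1)c/|t_i|+\mathcal O(\|w_i\|)+o(1). \tag{10}$$

By (8), the signs of the $t_i$ alternate and $u_i+u_{i+1}=1+\mathcal O(\delta+\Delta)$. The eigenvalues $\sigma$ of $Q\bar AQ/\bar\alpha$ on the range of $Q$ stay in a compact subset of $(0,1)$. For $1/5\le u\le4/5$,
$$\Big(1-\frac\sigma u\Big)\Big(1-\frac\sigma{1-u}\Big)=1-\frac{\sigma(1-\sigma)}{u(1-u)}\in\Big[-\frac9{16},\,1-4\sigma(1-\sigma)\Big].$$
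Hence two steps of (9) contract, and $\|w_i\|\le C(\vartheta^i\delta+\Delta)$ for $i\le j$, with a fixed $\vartheta<1$. Put $M_i=t_i-\frac12\operatorname{sign}t_i$, so that $|t_i|=\frac12\pm M_i$. Summing (8) gives
$$M_i=M_0+\frac{\bar D}{2\bar\alpha}\,i\Delta+\mathcal O(\delta^2+\Delta),\qquad i\le j. \tag{11}$$

For small $\delta$, the value $|M_0|$ is below $\frac12-c$ by a margin depending only on $K$. Since $1/4<c$ and $1-c<3c$, (10) and (11) show that (7) holds while $i\le1/(C\Delta)$. Thus $j\ge1/(C\Delta)$, and $w_{j-2},w_{j-1},w_j$ are $\mathcal O(\Delta)$.

Iterations $j-2$ and $j-1$ are successful, so $|t_{j-2}|,|t_{j-1}|\ge c-o(1)$. By (8), $c-o(1)\le|t_j|\le1-c+o(1)$. It follows from (11) that $j\le3\alpha/(|D|\Delta)$, and from (10) that $\rho_j<\eta_2$. The only condition in (7) that can fail at $j$ is therefore $\rho_j\ge\eta_1$. Its failure gives $|t_j|=c+o(1)$, and (6) completes the proof. ∎

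Let $\mathcal C$ be the set of $c\in(1/4,1/2)$ such that $\Lambda^l(c)\in(c,1-c)$ for some $l\ge1$. This set is open and contains $(1/4,1/3)$. It has full measure in $(1/4,1/2)$, because almost every orbit of $\Lambda$ is dense.

**Theorem 3.1** *Let Assumption 3.1 hold with $c\in\mathcal C$ and $D\ne0$. Then every neighborhood of $x_*$ contains a nonempty open set of starting points for which $\omega(x_k)=\Theta(1/k)$, and hence $N(\epsilon)=\Theta(\epsilon^{-1})$.*

**Proof.** Let $u_i=\Lambda^i(c)$, and let $l\ge1$ be the first index with $u_l\in(c,1-c)$. For $1\le i<l$ we have $0<u_i\le2c$. Moreover $u_i\notin\{c,1-c\}$, since otherwise the orbit would repeat without entering $(c,1-c)$. Take $K=\{1/2,u_l\}$ in Lemma 3.1.

For large $\nu$, the map $\Gamma$ provides a point within $\mathcal O(h_\nu)$ of $x_*$ at which $v/(\alpha h_\nu)=e/2+o(1)$. Let $x_0$ be any point close enough to it. The radius $2h_\nu$ is rejected at $x_0$ by (5), since $1/4<c$. All larger radii are rejected by monotonicity of the ratio. So stage $\nu$ starts at $x_0$, and Lemma 3.1 applies to it.

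The next stage starts with $v/(\alpha\Delta)=\pm u_1e+o(1)$. Consider a stage that starts with $\pm u_ie+o(1)$, where $1\le i<l$. By (5), it has no successful iteration if $u_i<c$. It has exactly one, which is not very successful, if $u_i>1-c$. In both cases the following stage starts with $\pm u_{i+1}e+o(1)$. Hence Lemma 3.1 applies again to stage $\nu+l$.

The total displacement in these stages is $\mathcal O(\sum_{\ell\ge\nu}h_\ell)=\mathcal O(h_\nu)$. For large $\nu$ the argument can thus be repeated indefinitely. Stages $\nu,\nu+l,\nu+2l,\dots$ have length $\Theta(1/h_\ell)$, the others have length at most two, and $\omega=\Theta(h_\ell)$ in stage $\ell$. The result follows. ∎

**Corollary 3.1** *For all $2\le m\le n$, the hypotheses of Theorem 3.1 hold on a nonempty set of strongly convex problems of class $C^3$ that is open with respect to $C^2$ perturbations.*

**Proof.** Since $\Gamma$ is a local diffeomorphism, a slightly perturbed problem has a Pareto point near $x_*$. The hypotheses are open conditions on the derivatives up to order two at that point.

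For an example, take affinely independent $g_1,\dots,g_m$ with sum zero and a unit vector $e$ orthogonal to them. Put $f_1=1+g_1^\top x+\|x\|^2/2$ and $f_i=g_i^\top x+x^\top Bx/2$ for $i\ge2$, where
$$B=I+b\,ee^\top+\theta(g_1e^\top+eg_1^\top),\qquad b>0,$$
and $\theta\ne0$ is small. At $x_*=0$ we find $\alpha=1+(1-1/m)b$, $c=1/(2(1-\eta_1)\alpha)$ and $D=-b\theta(1-1/m)^2$. A suitable $b$ gives $c\in(1/4,1/3)$. ∎

## 4 Complexity of TRMP on a pair of quadratics

Fix $a>\eta_1/(1-\eta_1)$, write $x=(s,y)$, and consider
$$f_1=1+\tfrac12(s^2+y^2),\qquad f_2=\tfrac12\big((s-1)^2+(1+a)y^2\big). \tag{12}$$
The Pareto set is $[0,1]\times\{0\}$, and $D=0$ in its relative interior. The value $c=1/2$ occurs at $x_\dagger=(s_\dagger,0)$, where $s_\dagger=\eta_1/(a(1-\eta_1))\in(0,1)$.

Put $q=2(1-\eta_1)$ and $\kappa=qa^2$. We use the variables
$$r=|y|,\qquad z=q(1+as),$$
so that $x_\dagger$ corresponds to $(r,z)=(0,2)$. Let $\chi(r)=(1+a^2r^2)^{-1/2}$. Near $x_\dagger$, and for $y\neq0$, direct calculation gives
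$$\omega=(1+as)\,r\chi(r),\qquad d=-\chi(r)\,(ar,\operatorname{sign}y).$$
The ratio is at most $1-\Delta/(2\omega)$, with equality if $f_1$ is the larger objective at the trial point. This is the case when $\Delta\le q\omega$. Hence an iteration of stage $\ell$ is successful if and only if
$$z\ge\tau_\ell(r):=\frac{h_\ell}{r\chi(r)}, \tag{13}$$
and it then performs
$$r\mapsto|T_\ell(r)|,\qquad z\mapsto z-\kappa h_\ell\,r\chi(r),\qquad\text{where } T_\ell(r)=h_\ell\chi(r)-r. \tag{14}$$
A very successful iteration requires $z\ge3\tau_\ell(r)$, which is impossible if $z<3$ and $r\le h_\ell$.

The map $T_\ell$ has a fixed point $p_\ell=h_\ell/2-\mathcal O(h_\ell^3)<h_\ell/2$. From $2p_{\ell-1}=h_{\ell-1}\chi(p_{\ell-1})$ we get $T_\ell(p_{\ell-1})=0$. Also,
$$-1-a^2h_\ell^2\le T_\ell'\le-1\quad\text{on }[0,h_\ell]. \tag{15}$$
The function $\tau_\ell$ is decreasing and $\tau_\ell(r)\ge h_\ell/r$. On $[h_\ell/4,h_\ell]$ it is $C/h_\ell$-Lipschitz and satisfies
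$$\tau_\ell(p_\ell+th_\ell)=\frac2{1+2t}+\mathcal O(h_\ell^2). \tag{16}$$

**Theorem 4.1** *For problem (12) and every bounded open set $X\ni x_\dagger$, we have $\sup_{x_0\in X}N(\epsilon)=\Theta(\epsilon^{-2})$.*

**Proof.** The upper bound is Lemma 2.1. Fix $s_0>s_\dagger$ close to $s_\dagger$, so that $(s_0,0)\in X$ and its $z$-value $z_0$ lies in $(2,3)$. For small $\epsilon$, choose $\ell$ with $3\epsilon<h_\ell\le6\epsilon$ and start at $(s_0,p_\ell)$. The radii larger than $h_\ell$ are rejected, since their thresholds exceed $4$. Thereafter $r=p_\ell$ and $\omega\ge h_\ell/3>\epsilon$ for as long as $z\ge\tau_\ell(p_\ell)=2+\mathcal O(h_\ell^2)$. Each step lowers $z$ by at most $\kappa h_\ell^2$, so this lasts at least $\epsilon^{-2}/C$ iterations. ∎

These starting points are special and depend on $\epsilon$. We now study typical ones in the rectangles $Q_\delta=(s_\dagger,s_\dagger+\delta)\times(-\delta,\delta)$.

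Let $\nu$ be large, and let $\mathbb P$ be the uniform distribution on $Q_{h_{\nu+1}}$. Constants below depend only on $a,\eta_1,\Delta_0$. The stages before $\nu$ consist of single rejections, as their thresholds exceed $4$. Let $(r_\ell,z_\ell)$ be the state at the start of stage $\ell\ge\nu$. Thus $(r_\nu,z_\nu)$ is uniform on $(0,h_{\nu+1})\times I$, where $I=(2,2+qah_{\nu+1})$. Put
$$\theta_\ell=\frac{|r_\ell-p_\ell|}{h_\ell},\qquad b_\ell=\ell^{-5/6},\qquad\tau_\ell^+=\tau_\ell(r_{\ell+1}).$$
We call stage $\ell$ *central* if $\theta_\ell\le b_\ell$. The *margin* of an iteration is $|z-\tau_\ell(r)|$.

**Lemma 4.1** *Let $\ell\ge\nu$, $0<r_\ell<p_{\ell-1}$, $2<z_\ell\le2+b_\ell$ and $\theta_\ell\ge\ell^{-3/2}$. Then stage $\ell$ is finite and has no very successful iteration, and the following hold.*

*(i) $r_{\ell+1}=T_\ell^{j_\ell}(r_\ell)\in(0,p_\ell)$, and $j_\ell$ is odd if and only if $r_\ell>p_\ell$. If the stage is not central, then $j_\ell\le1$.*

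*(ii) The margin is at least $\ell^{-3/2}$ whenever $r>p_\ell$, and throughout a noncentral stage.*

*(iii) $z_{\ell+1}\le\min\{z_\ell,\tau_\ell^+\}\le z_{\ell+1}+C_0h_\ell^2$ for a constant $C_0$.*

*(iv) $\frac\kappa2j_\ell h_\ell^2=z_\ell-z_{\ell+1}+\mathcal O(h_\ell^2)$, and $j_\ell h_\ell^2\le Cb_\ell$.*

*(v) $\theta_\ell\le(p_\ell-r_{\ell+1})/h_\ell\le\theta_\ell(1+Cj_\ell h_\ell^2)$.*

**Proof.** We drop the index from $h,p,b,T,\tau$. By (15), $T$ exchanges the two sides of $p$ and multiplies the distance to $p$ by a factor in $[1,1+a^2h^2]$. By (16),
$$\tau\le2-3\ell^{-3/2}\ \text{ if } r\ge p+\ell^{-3/2}h,\qquad \tau>2\ \text{ if } r<p,\qquad\tau\ge2+4b\ \text{ if } r\le p-bh .$$
A success with $r<p$ thus requires $z>2$ and $r>p-bh$, and it leads to a point below $p+2bh<p_{\ell-1}$. Each step lowers $z$ by at most $\kappa h^2$. By induction, $T(r)>0$ at every step, $z>2-2\kappa h^2$ throughout the stage, and every iteration with $r>p$ is successful with margin at least $\ell^{-3/2}$.

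By (13), each success lowers $z$ by at least $\kappa h^2/3$. So the stage ends, it does so with $r<p$, and $j_\ell h^2\le Cb$. This proves (i), (ii) and (v).

Two consecutive steps from $r$ and $r'=T(r)$ lower $z$ by $\kappa h(r\chi(r)+r'\chi(r'))=\kappa h^2(1+\mathcal O(h^2))$, because $r+r'=h\chi(r)$. This proves (iv).

The first inequality of (iii) holds because the last iteration fails. The second is clear if $j_\ell\le1$. Otherwise, the iteration two before the last was successful, at a value of $r$ within $\mathcal O(h^3)$ of $r_{\ell+1}$. The Lipschitz bound on $\tau$ then gives $z_{\ell+1}\ge\tau_\ell^+-\mathcal O(h^2)$. ∎

We call stage $\ell\ge\nu$ *regular* if it satisfies the following conditions.

- **(R1)** $\theta_\ell\ge\ell^{-3/2}$.
- **(R2)** $2+2C_0h_\ell^2<z_\ell\le2+b_\ell$.
- **(R3)** If it is central, then no stage $i\ge\nu$ with $\ell-\sqrt\ell\le i<\ell$ is central.
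- **(R4)** If it is central, then all its margins are at least $\ell^{-2/3}h_\ell^2$.

Let $E_M$ be the set of starting points for which stages $\nu,\dots,M-1$ are regular, and let $E_\infty=\bigcap_ME_M$. On $E_M$, Lemma 4.1 applies to each of these stages in turn. By (v) and (16),
$$\tau_\ell^+\ge2+4\theta_\ell,\qquad \tau_\ell^+-2=4\theta_\ell\big(1+\mathcal O(\theta_\ell+b_\ell)\big)\quad\text{if }\theta_\ell\le1/8 . \tag{17}$$

The length $j_\ell$ depends discontinuously on the starting point, so different runs could in principle merge. The next lemma rules this out for regular runs.

**Lemma 4.2** *Two runs from $E_M$ with the same $z_\nu$, the same $r_M$ and the same parities of $j_\nu,\dots,j_{M-1}$ have the same $r_\nu$.*

**Proof.** Mark the second run with primes, and put $\xi_\ell=|r_\ell-r'_\ell|$ and $\zeta_\ell=|z_\ell-z'_\ell|$. Fix $\ell<M$, and suppose by symmetry that $J=j_\ell-j'_\ell\ge0$. This number is even. Since $T_\ell$ expands distances, $|T_\ell^J(r_\ell)-r'_\ell|\le\xi_{\ell+1}$. If $J>0$, the stage is central for the first run, and (15) gives $|T_\ell^J(r_\ell)-r_\ell|\le Cb_\ell h_\ell^3J$. We bound $J$ by Lemma 4.1(iv). We also apply Lemma 4.1(iii), noting that $\min\{\tau_\ell,3\}$ is $C/h_\ell$-Lipschitz. For some constant $C_1\ge1$ this gives
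$$\xi_\ell\le\xi_{\ell+1}+C_1b_\ell h_\ell(\zeta_\ell+\zeta_{\ell+1}+h_\ell^2),\qquad \zeta_{\ell+1}\le\zeta_\ell+C_1\xi_{\ell+1}/h_\ell+C_1h_\ell^2 .$$

Put $Z_\ell=\zeta_\ell+2C_1h_\ell^2$. We claim that
$$\xi_\ell\le12C_1b_\ell h_\ell Z_\ell,\qquad\nu\le\ell\le M. \tag{18}$$
This is trivial for $\ell=M$. If it holds for $\ell+1$, the second inequality above gives $Z_{\ell+1}\le Z_\ell+6C_1^2b_\ell Z_{\ell+1}$. Hence $Z_{\ell+1}\le\frac32Z_\ell$ for large $\nu$. The first inequality then gives $\xi_\ell\le(9+3)C_1b_\ell h_\ell Z_\ell$, as claimed.

If $j_\ell=j'_\ell$ for all $\ell<M$, the lemma follows from the injectivity of the $T_\ell$. Otherwise, let $\ell$ be the first stage where they differ, say with $j_\ell>j'_\ell$. Before this stage the runs take the same decisions, so $|r-r'|$ does not decrease. By (14) and Lemma 4.1(iv),
$$\zeta_\ell\le\kappa\sum_{\nu\le i<\ell}j_ih_i\,\xi_\ell\le C\xi_\ell/h_\ell .$$
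Together with (18), this yields $\xi_\ell\le Cb_\ell h_\ell^3$ and $\zeta_\ell\le Cb_\ell h_\ell^2$.

After $j'_\ell$ further common steps, we still have $|r-r'|\le Cb_\ell h_\ell^3$ and $|z-z'|\le Cb_\ell h_\ell^2$. At this point the first run succeeds and the second fails. The margin of the first is therefore at most $Cb_\ell h_\ell^2<\ell^{-2/3}h_\ell^2$. Its stage is central, so this contradicts (R4). ∎

We next attach an exact orbit of the tent map to each run. On $E_M$, set $\tilde u_M=r_M/h_M\in(0,1)$. Going backwards, set $\tilde u_\ell=\tilde u_{\ell+1}/2$ if $j_\ell$ is even, and $\tilde u_\ell=1-\tilde u_{\ell+1}/2$ if $j_\ell$ is odd. Let $U_M=\tilde u_\nu$, so that $\tilde u_\ell=\Lambda^{\ell-\nu}(U_M)$. For $u\in[0,1]$ define
$$Y_\ell(u)=\big|\Lambda^{\ell-\nu}(u)-\tfrac12\big|=\big|\{2^{\ell-\nu}u\}-\tfrac12\big| .$$
We have $|\{u:Y_\ell(u)\le t\}|=2t$ for $t\le1/2$, and
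$$\big|\{u:Y_i(u)\le t,\ Y_\ell(u)\le t\}\big|\le Ct^2\qquad(i<\ell,\ t\le1/4). \tag{19}$$
To see (19), we may take $i=\nu$ by invariance of Lebesgue measure. Write $u=\frac12+w$ with $|w|\le t$. Then $2^{\ell-\nu}w$ must be within $t$ of a half-integer. At most $C2^{\ell-\nu}t$ half-integers can occur, and each contributes measure at most $2^{\nu-\ell+1}t$.

**Lemma 4.3** *For every Borel set $B$, we have $\mathbb P(E_M\cap\{U_M\in B\})\le2|B|$. On $E_M$,*
$$|\theta_\ell-Y_\ell(U_M)|\le C\ell^{-5/3},\qquad\nu\le\ell\le M. \tag{20}$$

**Proof.** Fix $z_\nu$. The number $U_M$ determines $r_M$ and the parities, so $r_\nu\mapsto U_M$ is injective on $E_M$ by Lemma 4.2. For each of the finitely many possible values of $(j_\nu,\dots,j_{M-1})$, this map is the restriction of a smooth function whose derivative has modulus at least $1/h_\nu$, by (15). So the preimage of $B$ has measure at most $h_\nu|B|$. Since $r_\nu$ is uniform on $(0,h_\nu/2)$, the first claim follows.

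By Lemma 4.1(i) and (v), the numbers $r_\ell/h_\ell$ satisfy the recursion defining $\tilde u_\ell$, up to errors $\mathcal O(\theta_\ell j_\ell h_\ell^2+h_\ell^2)=\mathcal O(b_\ell^2)$. The recursion contracts by $1/2$, so $|r_\ell/h_\ell-\tilde u_\ell|\le Cb_\ell^2$. This gives (20). ∎

**Lemma 4.4** *We have $\mathbb P(E_\infty)\ge1-C\nu^{-1/6}$.*

**Proof.** We sum over $M$ the probability that stage $M$ is the first irregular stage. In the first three cases we use Lemma 4.3.

*Failure of (R1).* Here $Y_M(U_M)\le2M^{-3/2}$, which has probability $\mathcal O(M^{-3/2})$.

*Failure of (R2).* By Lemma 4.1(iii) and (17), the lower bound in (R2) passes from a regular stage to the next. It can thus fail only for $M=\nu$, with probability $\mathcal O(h_\nu)$.

If the upper bound fails, then $M\ge2\nu$, because $z_M\le z_\nu\le2+\mathcal O(2^{-\nu})$. Also $\tau_i^+\ge z_M>2+b_M$ for all $\nu\le i<M$. By (17) and (20), $Y_i(U_M)>b_M/6$ for $M/2\le i<M$. Let $w=\lceil\log_2(6/b_M)\rceil$. The binary word $10\cdots0$ of length $w$ is then absent from at least $M/(3w)$ prescribed disjoint blocks of digits of $U_M$. This has probability at most
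$$2(1-2^{-w})^{M/(3w)}\le2\exp\big(-M^{1/6}/(C\log M)\big).$$

*Failure of (R3).* Both $Y_M(U_M)$ and $Y_i(U_M)$ are at most $2b_M$, for one of at most $\sqrt M$ indices $i<M$. By (19), the probability is $\mathcal O(\sqrt M\,b_M^2)=\mathcal O(M^{-7/6})$.

These three contributions sum to $\mathcal O(\nu^{-1/6})$.

*Failure of (R4) alone.* We now fix $r_\nu$ and vary $z_\nu$. Call $z_\nu$ *$M$-eligible* if the start is in $E_M$ and stage $M$ is central and satisfies (R1)–(R3). For such a value, let $J$ be the set of all values in $I$ that lead to the same decisions before stage $M$. By (14), these runs have the same values of $r$, and their values of $z$ differ by constants. Hence $J$ is an interval, and distinct intervals with the same $M$ are disjoint.

Every earlier margin of the eligible run is at least $h_M^2$. For noncentral stages this follows from Lemma 4.1(ii). For a central stage $\ell$, (R3) gives $\ell<M-\sqrt M$, and so $\ell^{-2/3}h_\ell^2\ge h_M^2$. Therefore $|J|\ge h_M^2$.

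On $J$, the margin of the $i$-th iteration of stage $M$, if it is reached, has the form $|z_\nu-y_i|$ with $y_i$ constant. Only iterations with $r<p_M$ can violate (R4). From one of these to the next, $z$ falls by at least $\kappa h_M^2/3$ and $\tau_M(r)$ does not decrease. The relevant $y_i$ are thus $\kappa h_M^2/3$-separated. It follows that the eligible points of $J$ violating (R4) have measure at most $CM^{-2/3}|J|$.

Suppose that a value $z_\nu$ lies in such intervals for two indices $M'<M$. Then stage $M'$ is central for the eligible run defining the second interval, so $M'<M-\sqrt M$. Hence $z_\nu$ lies in such intervals for at most $2^{i/2}+1$ indices $M\in[2^i,2^{i+1})$. The total measure of the violating values is therefore at most
$$C\sum_{M}M^{-2/3}\sum_J|J|\le C|I|\sum_{i:\,2^{i+1}>\nu}2^{-i/6}\le C\nu^{-1/6}|I| .$$
Integrating over $r_\nu$ completes the proof. ∎

On $E_\infty$ we have $|U_{M+1}-U_M|\le2^{\nu-M}$, so $U_M$ has a limit $U$. By Fatou's lemma, $\mathbb P(E_\infty\cap\{U\in B\})\le2|B|$ for open sets $B$, and hence for all Borel sets. In particular, *if $x_0$ has a density on $E_\infty$, then $U$ has a density.* From now on we write $Y_\ell=Y_\ell(U)$. By (20) and (R1),
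$$Y_\ell\ge\tfrac12\ell^{-3/2},\qquad\theta_\ell/Y_\ell\to1 . \tag{21}$$

The last lemma is a standard extreme value law (compare [14]). We prove the form that we need.

**Lemma 4.5** *Let $U$ have a density on $(0,1)$, let $0<t<1$, and let $R\to\infty$ and $R'=R+o(R)$. Put $W=\min_{\nu\le\ell<tR}Y_\ell$ and $W'=\min_{tR\le\ell<R'}Y_\ell$. Then $(2RW,2RW')$ converges in distribution to a pair of independent exponential variables with rates $t$ and $1-t$.*

**Proof.** Suppose first that $U$ is uniform, and fix $\xi,\xi'>0$. Let $G_\ell$ be the event $Y_\ell\le\xi/(2R)$ for $\ell<tR$, and the event $Y_\ell\le\xi'/(2R)$ for $tR\le\ell<R'$. Their probabilities sum to $t\xi+(1-t)\xi'+o(1)$. Shrink each $G_\ell$ to an event determined by the first $w=\lceil2\log_2R\rceil$ binary digits of $\{2^{\ell-\nu}U\}$. The total change of probability is $\mathcal O(1/R)$.

Each $G_\ell$ is now independent of the family of $G_i$ with $|i-\ell|\ge w$. In this situation, [17, Theorem 1] states that the probability that no event occurs differs from $\exp(-\sum_\ell\Pr G_\ell)$ by at most
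$$\sum_{|i-\ell|<w}\Pr G_i\,\Pr G_\ell+\sum_{0<|i-\ell|<w}\Pr(G_i\cap G_\ell).$$
By (19), this is $\mathcal O(w/R)$. The uniform case follows.

Any fixed number of the $G_\ell$ can be discarded without changing the limit. The result therefore persists after conditioning on finitely many digits of $U$. It thus holds for dyadic step densities and, by approximation in $L^1$, for all densities. ∎

**Theorem 4.2** *For problem (12), there is a measurable set $\Omega\subset\mathbb R^2$ with $|\Omega\cap Q_\delta|/|Q_\delta|\to1$ as $\delta\to0$ and with the following properties. Every run of Algorithm 2.1 from $\Omega$ converges to $x_\dagger$. If $x_0$ is drawn from any probability density concentrated on $\Omega$, then*
$$\lim_{\epsilon\to0}\Pr\left(\frac{\log N(\epsilon)}{\log\epsilon^{-1}}\le p\right)=\frac p2,\qquad0\le p\le2 .$$

**Proof.** Let $\Omega$ be the union of the sets $E_\infty$ over all large $\nu$. The density statement follows from Lemma 4.4, and convergence to $x_\dagger$ follows from (R2) and $r\le h_\ell$. Splitting $\Omega$ into countably many disjoint pieces, we may assume that $x_0$ has a density on a single $E_\infty$. In the first two steps the starting point is fixed.

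*Step 1: the variable $z$ tracks the running minimum.* Let $W_\ell=\min_{\nu\le i<\ell}Y_i$. We show that
$$z_\ell-2=(4+o(1))W_\ell\qquad(\ell\to\infty). \tag{22}$$
Iterating Lemma 4.1(iii) gives
$$\min\Big\{z_\nu-\tfrac43C_0h_\nu^2,\ \min_{\nu\le i<\ell}\big(\tau_i^+-\tfrac43C_0h_i^2\big)\Big\}\le z_\ell\le\min_{\nu\le i<\ell}\tau_i^+ .$$
Every term on the left exceeds $2$, while $z_\ell\to2$. So the minimum on the left is attained at an index $i\to\infty$ with $\theta_i\to0$. By (17) and (21), that minimum equals $2+(4+o(1))Y_i\ge2+(4+o(1))W_\ell$. In particular $W_\ell\to0$, so the index attaining $W_\ell$ also tends to infinity. Using this index on the right proves (22).

*Step 2: the stage in which accuracy $\epsilon$ is reached.* Throughout stage $\ell$ we have $r_{\ell+1}/2\le\omega\le Ch_\ell$. If $j_i=0$, then $r_{i+1}=r_i$. If $j_i\ge2$, then $r_{i+1}\ge h_i/4$. If $j_i=1$ and $i>\nu$, then
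$$r_{i+1}=T_i(r_i)-T_i(p_{i-1})\ge p_{i-1}-r_i\ge i^{-3/2}h_i .$$
Hence $r_{\ell+1}\ge\min\{r_{\nu+1},\ell^{-3/2}h_\ell\}$. Put $R=\log_2\epsilon^{-1}$ and $R_\pm=\lfloor R\pm2\log_2R\rfloor$. For small $\epsilon$,
$$\sum_{\ell<R_-}(j_\ell+1)\le N(\epsilon)\le\sum_{\ell<R_+}(j_\ell+1). \tag{23}$$

*Step 3: the last record determines the cost.* Fix $t,\gamma\in(0,1)$. Put $\ell_0=\lceil tR\rceil$, $W=W_{\ell_0}$ and $W'_\pm=\min_{\ell_0\le\ell<R_\pm}Y_\ell$. The following two implications hold for all $\epsilon$ below a positive threshold that depends on the starting point.

Suppose that $W'_-<(1-\gamma)W$. By (22) and (21), $z_{\ell_0}-z_{R_-}\ge\gamma R^{-3/2}$. From stage $\ell_0$ on, each step lowers $z$ by at most $\kappa h_{\ell_0}^2$. Therefore (23) gives
$$N(\epsilon)\ge\gamma\,\epsilon^{-2t}R^{-3/2}/C .$$

Suppose instead that $W'_+>(1+\gamma)W$. By (17), (21) and (22), we have $\tau_\ell^+>z_{\ell_0}\ge z_\ell$ for $\ell_0\le\ell<R_+$. Lemma 4.1(iii) and (iv) then give $j_\ell=\mathcal O(1)$ for these stages. The earlier stages have $j_\ell\le C4^\ell$, and so
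$$N(\epsilon)\le C(\epsilon^{-2t}+R).$$

By Lemma 4.5, the probabilities of these two suppositions have limits as $\epsilon\to0$. These limits tend to $1-t$ and $t$, respectively, as $\gamma\to0$. Thus, for all $t'<t<t''$,
$$\liminf_{\epsilon\to0}\Pr\big(N(\epsilon)>\epsilon^{-2t'}\big)\ge1-t,\qquad\liminf_{\epsilon\to0}\Pr\big(N(\epsilon)\le\epsilon^{-2t''}\big)\ge t .$$
Since $t\in(0,1)$ is arbitrary, the theorem follows. ∎

**Corollary 4.1** *Consider problem (12).*

*(i) For almost every $x_0\in\Omega$, every number in $[0,2]$ is a limit point of $\log N(\epsilon)/\log\epsilon^{-1}$ as $\epsilon\to0$.*

*(ii) If $x_0$ is uniform on a bounded open set containing $x_\dagger$, then $\mathbb E\,N(\epsilon)=\epsilon^{-2+o(1)}$.*

**Proof.** If (i) failed, there would be a rational interval in $(0,2)$, an $\epsilon_0>0$, and a subset of $\Omega$ of positive measure on which the exponent avoids that interval for all $\epsilon<\epsilon_0$. A density on this subset would contradict Theorem 4.2.

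In (ii), the open set meets $\Omega$ in positive measure. So for each $p<2$, the probability that $N(\epsilon)>\epsilon^{-p}$ stays bounded away from zero. Lemma 2.1 gives the matching upper bound. ∎

Problem (12) and Algorithm 2.1 satisfy all the hypotheses of Corollaries 3.2 and 4.2 of [9]. By part (i), both the $\mathcal O(\epsilon^{-1})$ bound and the $\mathcal O(\log\epsilon^{-1})$ bound stated there fail for almost every starting point in $\Omega$, even with constants that depend on the starting point.

## 5 Conclusions

For TRMP with linear models and Cauchy steps, strong convexity does not improve the worst-case exponent $2$, and it does not improve the average-case exponent either. The cause is the ratio test on the largest objective, which can keep accepting steps that oscillate across the Pareto set. This produces complexity $\Theta(\epsilon^{-1})$ on an open set of problems and starting points. On the pair (12), it produces an exponent that is asymptotically uniform on $[0,2]$ over the set $\Omega$. Testing every objective restores linear convergence.

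Our lower bounds show that the sufficient decrease condition alone cannot give the convex rates. They do not apply when the trust-region subproblem is solved exactly. We have not described the runs of (12) that start outside $\Omega$. It also remains open whether the uniform law persists for radius reduction factors other than $1/2$, or for nonzero model Hessians.

## References

[1] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51:479–494, 2000.

[2] K. D. V. Villacorta, P. R. Oliveira, and A. Soubeyran. A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. *J. Optim. Theory Appl.*, 160:865–889, 2014.

[3] J. Thomann and G. Eichfelder. A trust-region algorithm for heterogeneous multiobjective optimization. *SIAM J. Optim.*, 29:1017–1047, 2019.

[4] M. Berkemeier and S. Peitz. Derivative-free multiobjective trust region descent method using radial basis function surrogate models. arXiv:2102.13444, 2021.

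[5] G. N. Grapiglia, J. Yuan, and Y. Yuan. On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization. *Math. Program.*, 152:491–520, 2015.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20:2833–2852, 2010.

[7] P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

[8] J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.*, 34:949–959, 2019.

[9] R. Garmanjani. Complexity bound of trust-region methods for convex smooth unconstrained multiobjective optimization. *Optim. Lett.*, doi:10.1007/s11590-022-01932-3. Statements are cited from the accepted manuscript of June 9, 2022.

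[10] S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745, 2022.

[11] Y. Yuan. An example of only linear convergence of trust region algorithms for non-smooth optimization. *IMA J. Numer. Anal.*, 4:327–335, 1984.

[12] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky. *Dynamical Search*. Chapman & Hall/CRC, 2000.

[13] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137, 2026.

[14] A. C. M. Freitas, J. M. Freitas, and M. Todd. Hitting time statistics and extreme value theory. *Probab. Theory Related Fields*, 147:675–710, 2010.

[15] M. Benedicks and L. Carleson. On iterations of $1-ax^2$ on $(-1,1)$. *Ann. of Math.*, 122:1–25, 1985.

[16] H. Tanabe, E. H. Fukuda, and N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 73:3821–3858, 2024.

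[17] R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 17:9–25, 1989.
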